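# Uniqueness and an additive Schwarz method for three-dimensional isotropic contact with small Coulomb friction and generic loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quasi-variational inequality of static Coulomb friction, without regularization, for a homogeneous isotropic three-dimensional elastic body with a smooth contact surface. The hypotheses concern only the frictionless solution: its contact zone avoids the rim of the contact surface, and the zeros of its slip satisfy a pointwise condition. For all nearby loads and all friction coefficients below a load-dependent bound, we prove that the Coulomb problem has exactly one finite energy solution. The successive approximations converge to it geometrically from every starting point. So does a one-level additive Schwarz method, posed in the continuous spaces, with an increasing number of inner sweeps. Every load whose frictionless contact zone avoids the rim satisfies the pointwise condition after an arbitrarily small smooth perturbation. Uniqueness for small friction therefore holds on an open and dense subset of these loads.

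**Keywords:** Coulomb friction, quasi-variational inequalities, uniqueness, Sobolev multipliers, subspace correction methods

**AMS subject classification:** 74M10, 74M15, 74G30, 49J40, 65N55

## 1 Introduction

The convergence theory of Schwarz methods for quasi-variational inequalities of the second kind rests on a smallness hypothesis. In the additive theory of Badea [2], which continues the multiplicative theory of [3], the non-differentiable term must satisfy

$$|\varphi(v_1,w_2)+\varphi(v_2,w_1)-\varphi(v_1,w_1)-\varphi(v_2,w_2)|\le c\,\|v_1-v_2\|\,\|w_1-w_2\| \tag{1.1}$$

with a small constant $c$. This gives both uniqueness and convergence, and Remark 5.1 of [2] leaves its verification to each application. The main application is contact with Coulomb friction, of coefficient $\mathcal F$. There (1.1) is not available, since the absolute value is not Lipschitz continuous in $H^{1/2}$. On a mesh of size $h$, inverse inequalities give uniqueness when $\mathcal F\le Ch^{1/2}$, see [10], and this condition disappears in the limit.

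For the continuous problem, formulated by Duvaut and Lions [7], solutions exist when $\mathcal F$ is small [15], [8]; see [5] for large coefficients in the plane. Multiple solutions are known for large coefficients [11], [12], and uniqueness is known for a plane model problem [4]. The result closest to ours is the criterion of Renard [16]: a solution is unique if its friction direction is a multiplier of $H^{1/2}$ whose norm is small compared with $1/\mathcal F$. This is a hypothesis on the unknown solution. To our knowledge, it has not been derived from the data for a general class of three-dimensional problems with stick, slip and separation. We derive it here for an open and dense subset of the loads whose frictionless contact zone avoids the rim of the contact surface, assuming a smooth contact surface and a homogeneous isotropic material. The admissible size of $\mathcal F$ depends on the load. The resulting estimate (2.5) replaces (1.1).

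The difficulty lies at the zeros of the slip. However small $\mathcal F$ is, friction can change the slip gradient there by an amount of order one, over about $1/\mathcal F$ dyadic scales. The very small central stick zone found by Spence [19] in the axisymmetric Hertz problem is an instance of this. We show that the slip gradient, as a function of the scale, approximately solves an ordinary differential equation. This equation decreases the norm of the gradient and keeps it invertible as long as it is not zero. Once the gradient is small, the monotonicity of the friction law gives the multiplier bound, with no information on the shape of the stick zone. The device of following a polynomial approximation through the scales is known from free boundary theory, see [1].

Section 2 contains the problem, the assumption on the load and the uniqueness theorem. In Section 3 we reduce the problem to the boundary, in the manner of Schumann [17], show that the assumption holds for a dense set of loads, and construct a solution. Section 4 studies this solution near the zeros of the slip. In Section 5 we prove the multiplier estimate and conclude by Renard's energy argument. In Section 6 we combine the result with Theorem 3.1 of [2] to obtain a globally convergent additive Schwarz method.

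## 2 General framework

Let $\Omega\subset\mathbf R^3$ be a bounded Lipschitz domain. Let $\Gamma_D$, $\Gamma_C$ and $\Sigma$ be nonempty open subsets of $\partial\Omega$ with $\overline\Gamma_C\subset\Sigma$ and $\overline\Sigma\cap\overline\Gamma_D=\emptyset$. We suppose that $\partial\Omega$ is of class $C^\infty$ near $\overline\Sigma$. The set $\overline\Gamma_C\setminus\Gamma_C$, which may be empty, is called the *rim*. The material has constant shear modulus $\mu>0$ and Poisson ratio $\nu\in(-1,\frac12)$, and we put

$$\beta=\frac{2\mu(1-2\nu)}{3-4\nu}>0,\qquad \gamma=\frac1{4(1-\nu)}\in\Big(0,\frac12\Big). \tag{2.1}$$

Let $V=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_D\}$, let $a$ be the bilinear form of linear elasticity, and let $\|v\|=a(v,v)^{1/2}$. On $\Sigma$ we write $v=v_nn+v_t$, where $n$ is the outer normal. The initial gap is a function $d\in C^2(\overline\Sigma)$, and $K=\{v\in V: v_n\le d\text{ on }\Gamma_C\}$.

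For $\ell\in V'$, let $u^\ell\in V$ solve $a(u^\ell,\cdot)=\ell$. The space of loads $\mathcal L$ consists of those $\ell$ for which the trace of $u^\ell$ belongs to $C^2(\overline\Sigma)$, with the norm $\|\ell\|_{V'}+\|u^\ell\|_{C^2(\overline\Sigma)}$. It contains the Hölder continuous body forces and the $L^2$ surface forces supported away from $\overline\Sigma$.

The cone of pressures $\mathcal P$ consists of the $p\in H^{-1/2}(\partial\Omega)$ such that $\langle p,\phi\rangle\ge0$ whenever $\phi\ge0$ on $\Gamma_C$. For such $p$, the number $\langle p,\phi\rangle$ depends only on $\phi|_{\Gamma_C}$. Given $\bar p\in\mathcal P$, the *Tresca problem* is to find $(u,p)\in V\times\mathcal P$ such that

$$a(u,v-u)+\langle p,v_n-u_n\rangle+\mathcal F\langle\bar p,|v_t|-|u_t|\rangle\ge\ell(v-u)\quad\text{for all }v\in V, \tag{2.2}$$

$$g:=d-u_n\ge0\ \text{ on }\Gamma_C,\qquad \langle p,g\rangle=0. \tag{2.3}$$

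It has a unique solution. The displacement minimizes

$$J_{\bar p}(v)=\tfrac12a(v,v)-\ell(v)+\mathcal F\langle\bar p,|v_t|\rangle$$

over $K$, and the pressure is given by

$$\langle p,\phi\rangle=\ell(\mathcal E\phi)-a(u,\mathcal E\phi), \tag{2.4}$$

where $\mathcal E:H^{1/2}(\partial\Omega)\to V$ is a fixed bounded linear map with $\mathcal E\phi=\phi n$ on $\Gamma_C$. The *Coulomb problem* is (2.2)–(2.3) with $\bar p=p$. We call $s=u_t$ the slip.

For a load $\ell_0$, we denote by $u_0,p_0,g_0,s_0$ the quantities of the frictionless problem, $\mathcal F=0$. Let $\mathcal L_0$ be the set of loads for which $g_0$ has a positive lower bound on $\Gamma_C$ near the rim. If the rim is empty, then $\mathcal L_0=\mathcal L$. Lemma 3.1 will show that $\mathcal L_0$ is open, and that $p_0\in C^0(\Sigma)$ and $u_0\in C^1(\Sigma)$ for $\ell_0\in\mathcal L_0$.

**Assumption 2.1.** *The load $\ell_0$ belongs to $\mathcal L_0$, and every zero $x\in\overline\Gamma_C$ of $s_0$ is of one of the following types, the derivatives being taken along the surface:*

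*(a) $g_0(x)>0$ and $\det\nabla s_0(x)\ne0$;*

*(b) $p_0(x)>0$, $\det\nabla s_0(x)\ne0$ and $p_0(x)\ne\beta\operatorname{div}s_0(x)$;*

*(c) $p_0(x)>0$ and $\nabla s_0(x)=0$.*

Types (a) and (b) suffice for a dense set of loads. Type (c) allows large stick zones. For example, a spherical shell clamped outside and fitted on a slightly too large concentric rigid ball has $s_0\equiv0$ and $p_0>0$.

**Theorem 2.1.** *Let $\ell_0$ satisfy Assumption 2.1 and let $0<\kappa<1$. There are $\mathcal F_0>0$ and a neighbourhood $\mathcal U$ of $\ell_0$ in $\mathcal L$ such that, for $0<\mathcal F\le\mathcal F_0$ and $\ell\in\mathcal U$, the Coulomb problem has exactly one solution $(u,p)\in V\times\mathcal P$. Moreover, for every $\bar p\in\mathcal P$, the solution $(u',p')$ of the Tresca problem satisfies*

$$\|u'-u\|+\|p'-p\|_{-1/2}\le\kappa\,\|\bar p-p\|_{-1/2}. \tag{2.5}$$

In particular, the successive approximations $\bar p\mapsto p'$ converge geometrically from every starting point. By Proposition 3.1 below, the loads satisfying Assumption 2.1 are dense in $\mathcal L_0$. Taking the union of their neighbourhoods $\mathcal U\cap\mathcal L_0$, we obtain the following.

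**Corollary 2.1.** *There is an open and dense subset of $\mathcal L_0$ on which the Coulomb problem has exactly one solution, and (2.5) holds with $\kappa=\frac12$, for all $\mathcal F$ below a positive bound that is locally uniform in the load.*

## 3 The problem with given tangential forces

For a tangential field $q\in L^8(\Gamma_C)$, extended by zero, let $(u,p)\in V\times\mathcal P$ be the solution of (2.3) and

$$a(u,v)+\langle p,v_n\rangle=\ell(v)+\int_{\Gamma_C}q\cdot v_t\quad\text{for all }v\in V. \tag{3.1}$$

### 3.1 Reduction to the boundary

Let $\Lambda=(-\Delta)^{1/2}$ on $\mathbf R^2$. For the elastic half-space, the Boussinesq–Cerruti operator $\mathcal N_0:(q,p)\mapsto(s,g)$ satisfies

$$g=c_0\Lambda^{-1}p+c_1\Lambda^{-2}\operatorname{div}q,\qquad s=E*(q+\beta\nabla g),\qquad p=\beta\operatorname{div}s+c_2\Lambda g. \tag{3.2}$$

Here $c_0=(1-\nu)/\mu$, the values of $c_1$ and $c_2$ will not matter, and

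$$E(y)=\frac1{2\pi\mu|y|}\Big((1-\gamma)I+\gamma\frac{y\otimes y}{|y|^2}\Big)$$

is twice the tangential part of the Kelvin matrix. The inverse $\mathcal A$ of convolution with $E$ has a symmetric positive definite symbol, homogeneous of degree one.

On $\Sigma$, the traction-to-displacement operator of $\Omega$ is a classical pseudodifferential operator of order $-1$, with the principal symbol of the half-space, see [13], [17]. Take isothermal coordinates, with metric $G^2|dx|^2$, and express tangential vectors in the frame $G^{-1}\partial_i$. The principal symbol is then $G$ times the symbol of $\mathcal N_0$. For a smooth cutoff $\zeta\ge0$ supported in the chart, put

$$(\tilde s,\tilde g)=\zeta(s,g),\qquad(\tilde q,\tilde p)=\zeta G(q,p).$$

Then, on $\mathbf R^2$,

$$(\tilde s,\tilde g)=\mathcal N_0(\tilde q,\tilde p)+h,\qquad h=(h_t,h_n)=\zeta(u^\ell_t,\,d-u^\ell_n)+R(q,p). \tag{3.3}$$

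The operator $R$ has order $-2$. Outside the support of $\zeta$, the function $R(q,p)$ is smooth, and its derivatives of order $j$ decay like $|x|^{-1-j}$. Hence $R$ maps $H^{-1/2}$ into $W^{1,4}$, $L^4$ into $W^{1,8}$, and $L^8$ into $W^{2,8}\subset C^{1,3/4}$.

**Lemma 3.1.** *Let $\ell_0\in\mathcal L_0$ and $\sigma=\|\ell-\ell_0\|_{\mathcal L}+\|q\|_{L^8}$. There are $\sigma_0,C>0$ such that, for $\sigma\le\sigma_0$,*

$$\|u-u_0\|+\|p-p_0\|_{-1/2}+\|g-g_0\|_{L^\infty(\Gamma_C)}\le C\sigma,\qquad\|p\|_{L^8}\le C, \tag{3.4}$$

*and $u$ is bounded in $W^{1,8}_{\rm loc}(\Sigma)$. If $q=0$, then $p\in C^0(\Sigma)$ and $u\in C^1(\Sigma)$.*

*Proof.* The first two terms in (3.4) are estimated by monotonicity and (2.4). Put $U=c_0\Lambda^{-1}\tilde p$ and

$$\psi=U-\tilde g=-c_1\Lambda^{-2}\operatorname{div}\tilde q-h_n,$$

and define $U_0,\psi_0$ in the same way. Then $M=\|\psi-\psi_0\|_\infty\le C\sigma$. The function $\phi=(U-U_0-M)^+$ satisfies $0\le\phi\le\tilde g$ on $\Gamma_C$, so that $\langle\tilde p,\phi\rangle=0$. Therefore

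$$\langle\Lambda\phi,\phi\rangle\le\langle\Lambda(U-U_0),\phi\rangle=-c_0\langle\tilde p_0,\phi\rangle\le0,$$

and $\phi=0$. Exchanging the two solutions gives $|\tilde g-\tilde g_0|\le2M$. A finite covering of $\overline\Gamma_C$ gives the estimate for $g$. In particular, $p=0$ in a fixed neighbourhood of the rim when $\sigma_0$ is small.

Now let $\zeta$ be supported in $\Gamma_C$. Then $U$ solves the scalar obstacle problem

$$U\ge\psi,\qquad\Lambda U\ge0,\qquad\langle\Lambda U,U-\psi\rangle=0$$

in $\dot H^{1/2}(\mathbf R^2)$. The function $\Lambda\psi$ is bounded in $L^4$ and is $O(|x|^{-3})$ at infinity. The Lewy–Stampacchia inequality $0\le\Lambda U\le(\Lambda\psi)^+$, see [9], bounds $p$ in $L^4$. It follows that $\psi$ is bounded in $W^{1,8}$, and the same inequality bounds $p$ in $L^8$. The bound for $u$ follows from (3.3).

If $q=0$, then $\psi\in C^{1,3/4}$. Since $U\ge0$, we can cut $\psi$ off outside the support of $\zeta$ without changing the solution $U$. By Silvestre's theorem [18], the solution for a compactly supported $C^{1,3/4}$ obstacle belongs to $C^{1,\theta}$ for some $\theta>0$. Thus $p$ is Hölder continuous, and (3.3) gives $u\in C^1(\Sigma)$. □

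Consequently, as $\sigma\to0$, we have $p\rightharpoonup p_0$ in $L^8$ and $u\to u_0$ locally uniformly on $\Sigma$. The pressures need not converge uniformly. Nevertheless, the contact persists where $p_0>0$.

**Lemma 3.2.** *Let $\ell_0\in\mathcal L_0$. Every point where $p_0>0$ is the centre of a coordinate disc $D$, on which $\zeta=1$ and $\inf p_0>0$, with the following property. If $|q|\le p$ and $\sigma$ is small, then $g=0$ on $2D$, and*

$$s=E*\tilde q+k,\qquad\tilde p=b+\beta\operatorname{div}s\quad\text{on }D, \tag{3.5}$$

*where $\|k\|_{C^{1,3/4}(D)}+\|b\|_{C^{3/4}(D)}\le C$. As $\sigma\to0$, we have $k\to s_0$ in $C^1(\overline D)$ and $b\to\tilde p_0-\beta\operatorname{div}s_0$ uniformly.*

*Proof.* Choose $D$ so that $\zeta=1$, $g_0=0$ and $p_0\ge c>0$ on $6D$. On the open set $O=4D\cap\{g>0\}$ we have $p=q=0$. Apply the Laplacian to the normal component of (3.3). The term containing $\operatorname{div}\tilde q$ vanishes on $O$. Also, $\Delta|x|^{-1}=|x|^{-3}$, and the kernel of $\Delta R$ is $O(|x-y|^{-2})$. Since $|q|\le p$ and $\|p\|_{L^1}\le C$, we obtain, for $x\in O$ and small $\tau>0$,

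$$\Delta g(x)\ge\int_{6D}\Big(\frac c{|x-y|^3}-\frac C{|x-y|^2}\Big)p(y)\,dy-C\ge c'\tau^{-3}\int_{B_\tau(x)}p-C'.$$

For fixed $\tau$, the last integral converges to $\int_{B_\tau(x)}p_0\ge c\tau^2$, uniformly in $x$. Choosing first $\tau$ and then $\sigma$ small, we get $\Delta g\ge1$ on $O$.

We now use the non-degeneracy argument for the obstacle problem [6]. If $g(x)>0$ at some $x\in2D$, then $g-\frac14|\cdot-x|^2$ is subharmonic on $O$ and positive at $x$. It is nonpositive on $\partial O$, because $g\le C\sigma$ on $6D$. This contradicts the maximum principle, so $g=0$ on $2D$.

By (3.2) and (3.3), equations (3.5) hold with

$$k=h_t+\beta E*\nabla(\tilde g-h_n),\qquad b=-\beta\operatorname{div}h_t+c_2\Lambda(\tilde g-h_n).$$

The bounds follow because $h$ is bounded in $W^{2,8}$ and $\tilde g$ vanishes on $2D$. The limits hold in the sense of distributions, and hence, by compactness, in the stated norms. □

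### 3.2 Generic loads and construction of a solution

**Proposition 3.1.** *Every load in $\mathcal L_0$ can be changed into one satisfying Assumption 2.1, with zeros of types (a) and (b) only, by adding a body force that is arbitrarily small in $C^\infty(\overline\Omega)$.*

*Proof.* Let $\tau$ be a smooth tangential field with compact support in $\Sigma$, and let $\phi\ge0$ be smooth and supported in the contact set $\Gamma_C\cap\{g_0=0\}$. The boundary is non-characteristic for the Lamé operator. Hence there is a smooth $v$, depending linearly on $(\tau,\phi)$, with trace $\tau$ and traction $-\phi n$ on $\partial\Omega$. If we add to the load the body force that equilibrates the stress of $v$, the frictionless solution becomes $(u_0+v,p_0+\phi)$. Its gap is $g_0$ and its slip is $s_0+\tau$.

We use three perturbations of this form. First take finitely many fields spanning the tangent planes near $\overline\Gamma_C$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, adding almost any combination of them makes $\nabla s_0$ invertible at every zero near $\overline\Gamma_C$. There are then finitely many zeros in $\overline\Gamma_C$.

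Next, a small localized field moves any one of these zeros to any sufficiently close point, without creating others. We move those lying in the contact set into the dense set $\{g_0>0\}\cup\operatorname{int}\{g_0=0\}$.

Finally, at the zeros interior to the contact set, a small $\phi$ achieves $p_0>0$ and $p_0\ne\beta\operatorname{div}s_0$. □

**Proposition 3.2.** *Let $\ell_0\in\mathcal L_0$, and let $\mathcal F$ and $\|\ell-\ell_0\|_{\mathcal L}$ be small. For every $\varepsilon>0$ there is a solution of (2.3), (3.1) with $\|q\|_{L^8}\le C\mathcal F$ and*

$$q=-\mathcal Fp\,\xi,\qquad\xi=s/w,\qquad w=(|s|^2+\varepsilon^2)^{1/2}. \tag{3.6}$$

*Along a sequence $\varepsilon\to0$, the pairs $(q,p)$ converge weakly in $L^8$, and the displacements converge in $V$ and locally uniformly on $\Sigma$. The limit solves the Coulomb problem. It satisfies $|q|\le\mathcal Fp$, and (3.6) with $\varepsilon=0$ wherever $s\ne0$.*

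*Proof.* By (3.4), the map $q\mapsto-\mathcal Fps/w$ sends the ball $\|q\|_{L^8}\le\sigma_0/2$ into itself. If $q$ converges weakly in this ball, then $u$ converges in $V$. By Lemma 3.1, $p$ then converges weakly in $L^8$ and $s$ converges uniformly. The map is therefore weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point.

The same compactness applies as $\varepsilon\to0$. In the limit we get (3.1), $|q|\le\mathcal Fp$ and $q\cdot s=-\mathcal Fp|s|$. These relations imply (2.2) with $\bar p=p$. □

We refer to these as the *approximate solutions* and the *limit solution*.

## 4 Behaviour near the zeros of the slip

Let $D$ be a disc given by Lemma 3.2. Let $x_0$ be either its centre and a zero of type (b), or any zero of type (c) in $\frac12D$. We drop the tildes, which does not affect (3.6), and put

$$S_0=\nabla s_0(x_0),\qquad b_0=p_0(x_0)-\beta\operatorname{tr}S_0,\qquad L=1+\sup_D|\nabla s_0|.$$

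Matrices carry the Frobenius norm. Passing to the chart multiplies both $p_0(x_0)$ and $\nabla s_0(x_0)$ by $G(x_0)$, so $b_0\ne0$. For type (c) we have $b_0\ge c>0$.

We use two small parameters, $\eta\le\frac14$ and $r_0$, and we write $\vartheta=r_0^{3/4}$. The ratio $\vartheta/\eta$ is always assumed small. *After $\eta$ and $r_0$ are fixed, $\mathcal F$ and $\|\ell-\ell_0\|_{\mathcal L}$ are taken as small as needed.* The constants $c,C$ may depend on $\ell_0$ and $D$, but not on $\eta,r_0,\mathcal F,\ell,\varepsilon$.

### 4.1 A differential equation in the scale

For a vector $v$, let $H(y)v$ be the matrix $\nabla_y(E(y)v)$. The kernel $H$ is odd and homogeneous of degree $-2$, and $\nabla s=\nabla k+\text{p.v.}\,H*q$ on $D$. Fix a smooth function $\chi$ with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $x\in B_{r_0}(x_0)$ and $0<r\le r_0$, define

$$S(x,r)=\nabla k(x)+\int\chi(|y|/r)H(y)q(x-y)\,dy,\qquad P(x,r)=b(x)+\beta\operatorname{tr}S(x,r).$$

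These are the slip gradient and the pressure at scale $r$. By Lemma 3.2,

$$S(x,r_0)=S_0+O(\vartheta),\qquad b(x)=b_0+O(\vartheta),\qquad P(x,r_0)\ge c. \tag{4.1}$$

Let $\|f\|_{x,r}=\big(|B_r|^{-1}\int_{B_r(x)}|f|^8\big)^{1/8}$, and set

$$e(x,r)=\|\nabla s-S(x,r)\|_{x,r}+\|p-P(x,r)\|_{x,r},\qquad N(x,r)=\inf_{v\in\mathbf R^2}\|q-v\|_{x,r}.$$

The quantity $N$ is defined for all $r>0$. We omit $x$ when it is fixed, and a dot denotes the derivative with respect to $t=\ln(r_0/r)$. The definition of $S$ gives

$$\nabla s(x')-S=\nabla k(x')-\nabla k(x)+\text{p.v.}\!\int\big[H(x'-y)-\chi(|x-y|/r)H(x-y)\big]q(y)\,dy, \tag{4.2}$$

$$\dot S=-\int|y|\chi'(|y|)H(y)q(x+ry)\,dy. \tag{4.3}$$

Both integrals vanish for constant $q$, so we may subtract a constant from $q$. In (4.2), apply the Calderón–Zygmund inequality on $B_{2r}(x)$, and the kernel bound $Cr|x-y|^{-3}$ outside this disc. We obtain

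$$e(r)\le C\sum_{i\ge1}2^{-i}N(2^ir)+Cr^{3/4},\qquad|\dot S|\le CN(r). \tag{4.4}$$

Morrey's inequality gives

$$|s(x+y)-s(x)-S(x,r)y|\le Cr\,e(x,r)\quad\text{for }|y|\le r. \tag{4.5}$$

Finally, for a matrix $S\ne0$, put

$$\Phi(S)=-\int_{|\omega|=1}H(\omega)\frac{S\omega}{|S\omega|}\,d\omega.$$

**Lemma 4.1.** *For the approximate solutions and the limit solution, and for $0<r\le r_0$, we have $P>0$ and*

$$e\le C\vartheta P,\qquad|\dot S|\le C\mathcal FP,\qquad|\dot P|\le\tfrac1{12}P, \tag{4.6}$$

$$\|q\|_{x,r'}\le\vartheta\,(r'/r)^{1/12}P(r)\quad\text{for all }r'\ge r. \tag{4.7}$$

*If, in addition, $\eta\le|S|\le L$ and $w(x)\le\mathcal Fr$, then*

$$\dot S=-\mathcal FP\,\big(\Phi(S)+O(\sqrt{\vartheta/\eta})\big). \tag{4.8}$$

*Proof.* By (4.1) and (4.4), $e(r_0)<P(r_0)$. Suppose that $e\le P$ on $[r,r_0]$. For $r'$ in this interval we have $\|q\|_{x,r'}\le2\mathcal FP(r')$. Hence the last two inequalities in (4.6) hold there. They give

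$$P(r')\le(r'/r)^{1/12}P(r),\qquad P(r)\ge c\,(r/r_0)^{1/12}.$$

For $r'\ge r_0$ we have $\|q\|_{x,r'}\le C\mathcal Fr_0^{-1/4}$. Thus (4.7) holds when $\mathcal F$ is small. Also $r^{3/4}\le C\vartheta P(r)$, so (4.4) yields $e(r)\le C\vartheta P(r)\le\frac12P(r)$. By continuity, these estimates hold for all $r\le r_0$.

Under the additional hypotheses $P$ is bounded, and (4.5) gives

$$r^{-1}\big(s(x+ry),\varepsilon\big)=(Sy,0)+O(\vartheta)\quad\text{for }|y|\le1.$$

Therefore, at the point $x+ry$,

$$\Big|q+\mathcal Fp\frac{Sy}{|Sy|}\Big|\le\mathcal Fp\,\min\Big(2,\frac{C\vartheta}{|Sy|}\Big).$$

Since $|S|\ge\eta$, the minimum has $L^2$ norm at most $C\sqrt{\vartheta/\eta}$ on the unit disc. Moreover, $\|p-P\|_{x,r}\le C\vartheta P$. Substitution in (4.3), together with $\int\chi'=1$, proves (4.8). □

**Lemma 4.2.** *We have $S:\Phi(S)\ge c|S|$. If $S$ has singular values $\sigma_1\ge\sigma_2>0$, then*

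$$|\operatorname{cof}S:\Phi(S)|\le C\sigma_2\ln(2\sigma_1/\sigma_2). \tag{4.9}$$

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$. Write $S\omega=\alpha\omega+\alpha'\bar\omega$ and $S\omega/|S\omega|=\sum_jf_j\omega^j$ on the unit circle. We have

$$2\pi\mu\,E(y)v=(1-\tfrac\gamma2)|y|^{-1}v+\tfrac\gamma2\,y^2|y|^{-3}\bar v.$$

Differentiating in $y$ and $\bar y$, we find

$$2\mu\,\Phi(S)\omega=\big[(1-\tfrac\gamma2)f_1-\tfrac\gamma2\bar f_1\big]\omega+\big[(1-\tfrac\gamma2)f_{-1}+\tfrac{3\gamma}2\bar f_3\big]\bar\omega.$$

We claim that $\bar\alpha f_1\ge0$, $\bar\alpha'f_{-1}\ge0$ and $|f_3|\le|f_{-1}|$. These statements are invariant under rotations of the domain and of the range, so we may suppose $\alpha,\alpha'\ge0$. Let $W=|\alpha+\alpha'e^{i\phi}|$, and let $\operatorname{av}$ denote the mean over $\phi$. The $f_j$ are real, and

$$f_1=\operatorname{av}\frac{\alpha+\alpha'\cos\phi}W,\qquad f_{-1}+f_3=2\operatorname{av}\frac{(\alpha+\alpha'\cos\phi)\cos\phi}W,\qquad f_{-1}-f_3=\operatorname{av}\frac{\alpha'(1-\cos2\phi)}W.$$

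The third mean is nonnegative. For the first two, pair $\phi$ with $\pi-\phi$ and note that $X\mapsto X(X^2+\alpha'^2\sin^2\phi)^{-1/2}$ is odd and nondecreasing. They are nonnegative too, and the claim follows. Consequently,

$$\mu\,S:\Phi(S)\ge(1-\gamma)\bar\alpha f_1+(1-2\gamma)\bar\alpha'f_{-1}\ge\frac{1-2\gamma}{2\pi}\int_{|\omega|=1}|S\omega|\,d\omega.$$

Since $\gamma<\frac12$, this proves the first assertion.

Let $S'$ be a nearest matrix of rank one, and choose the axes so that $S'\omega=\omega_1v$ with $|v|=\sigma_1$. By homogeneity,

$$\int_{\omega_1>0}\part_2E(\omega)\,d\omega=\int_{\mathbf R}\partial_2E(1,y_2)\,dy_2=0.$$

The same holds on the other half-circle, so the second column of $\Phi(S')$ vanishes. Hence $\operatorname{cof}S':\Phi(S')=0$. Moreover, $|S-S'|=\sigma_2$ and

$$|\Phi(S)-\Phi(S')|\le C\int_{|\omega|=1}\min\Big(1,\frac{\sigma_2}{\sigma_1|\omega_1|}\Big)d\omega\le C\frac{\sigma_2}{\sigma_1}\ln\frac{2\sigma_1}{\sigma_2}.$$

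Since $\Phi$ is bounded, (4.9) follows. □

### 4.2 The outer scales

**Proposition 4.1.** *Let $x_0$ be of type (b), with $\eta<|S_0|/2$ and $8\beta\eta\le|b_0|$, and let $r_0$ be small depending on $\eta$. The slip of the limit solution has a zero $z\in B_{r_0/4}(x_0)$, and there is a radius $0\le\rho\le r_0e^{-c/\mathcal F}$ such that*

$$|s(x)|\ge c_\eta r,\qquad\|\nabla s\|_{z,r}\le C\qquad\text{for }\rho/16<r=|x-z|\le r_0. \tag{4.10}$$

*Here $c_\eta>0$ is independent of $\mathcal F$ and $\ell$. If $\rho>0$, then $|S(z,\rho)|=\eta$ and $b_0>0$.*

*Proof.* The zero exists by the Brouwer degree, since $s$ is uniformly close to $s_0$ and $\det S_0\ne0$. Put

$$\Psi(S)=\ln\ln\frac{3L^2}{|\det S|}.$$

By (4.9), $|\nabla\Psi(S):\Phi(S)|\le C_\eta$ for all invertible $S$ with $\eta\le|S|\le L$.

Let $\lambda>0$ be a number to be chosen, and follow $S=S(z,r)$ as $r$ decreases from $r_0$. Since $w(z)=0$, equation (4.8) applies as long as $\eta\le|S|\le L$ and $|\det S|\ge\lambda$. If $r_0$ is small depending on $\eta$ and $\lambda$, it gives

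$$\frac d{dt}|S|\le-c\mathcal FP,\qquad\frac d{dt}\Psi(S)\le(C_\eta+1)\mathcal FP.$$

The first inequality implies $|S|<L$ and $\int\mathcal FP\,dt\le L/c$. The second then implies

$$\Psi(S)\le\Psi(S_0)+1+(C_\eta+1)L/c.$$

This bound does not involve $\lambda$, and we choose $\lambda$ so that $\ln\ln(3L^2/\lambda)$ exceeds it. Then $|\det S|$ never reaches $\lambda$.

Let $\rho$ be the first radius at which $|S|=\eta$, and let $\rho=0$ if there is none. Since $|\dot S|\le C\mathcal F$, we have $\rho\le r_0e^{-c/\mathcal F}$. For the same reason, $S$ changes by $O(\mathcal F)$ between $\rho$ and $\rho/16$. Now (4.10) follows from (4.5) and (4.6), for $r_0$ small.

If $\rho>0$, then $0<P(z,\rho)\le b_0+C\vartheta+\sqrt2\beta\eta$, which forces $b_0>0$. □

### 4.3 The inner scales

**Proposition 4.2.** *Suppose that $\rho>0$, that $B_\rho(z)\subset B_{r_0}(x_0)$, and that the limit solution satisfies*

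$$|S(z,\rho)|\le\eta,\qquad|s(z)|\le\rho/4. \tag{4.11}$$

*Then, for all sufficiently small $\varepsilon$ in the sequence, the approximate solution satisfies $\nabla s\in C^{2/3}(B_\rho(z))$ and*

$$|\nabla s(x)|\le2\eta,\qquad|S(x,r)|\le2\eta\qquad\text{for }x\in B_\rho(z),\ 0<r\le\rho. \tag{4.12}$$

*The Hölder norm may depend on $\varepsilon$.*

*Proof.* By (4.5), the limit solution has $|s|\le3\rho/4$ on $B_\rho(z)$. Along the sequence, $q$ converges weakly and $k$ converges in $C^1$. Hence, for small $\varepsilon$, the approximate solution has $|S(z,\rho)|\le\eta+\vartheta$ and $w\le\rho$ on $B_\rho(z)$.

Fix $x\in B_\rho(z)$ and write $w=w(x)$. Comparing the means of $\nabla s$ on $B_\rho(x)\cap B_\rho(z)$ and using (4.6), we get $|S(x,\rho)|\le\eta+C\vartheta$. We now let $r$ decrease through three ranges.

For $w/\mathcal F\le r\le\rho$, equation (4.8) and Lemma 4.2 show that $|S|$ decreases whenever $\eta\le|S|\le L$. The bound is therefore preserved.

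The range $w\le r\le\min(\rho,w/\mathcal F)$ has length at most $\ln(1/\mathcal F)$ in the variable $t$. Since $|\dot S|\le C\mathcal F(1+|S|)$, we still have $|S(w)|\le\eta+C\vartheta$. In particular, $P(w)\le C$.

Finally, let $r\le w$. Since $\|\nabla s\|_{x,w}\le C$, Morrey's inequality gives

$$|\xi(y)-\xi(x)|\le\frac{2|s(y)-s(x)|}w\le C(r/w)^{3/4}\quad\text{for }y\in B_r(x).$$

By (4.6), $P(r)\le C(w/r)^{1/12}$. Comparing $q$ with the constant $-\mathcal FP(r)\xi(x)$, we obtain

$$N(r)\le\mathcal Fe(r)+C\mathcal F(r/w)^{2/3}.$$

For $r\ge w$, (4.7) gives $N(r)\le C\vartheta(r/w)^{2/3}$. Thus, by (4.4), the finite number $A_\tau=\sup_{r\ge\tau}(w/r)^{2/3}N(r)$ satisfies

$$A_\tau\le C\mathcal FA_\tau+C\vartheta\quad\text{for every }\tau>0.$$

It follows that $N(r)+e(r)\le C\vartheta(r/w)^{2/3}$ for $r\le w$. Integrating $|\dot S|\le CN$ gives $|S(r)|\le\eta+C\vartheta\le2\eta$.

Since $w\ge\varepsilon$, Campanato's criterion gives the Hölder continuity of $\nabla s$, and $\nabla s(x)=\lim_{r\to0}S(x,r)$. □

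## 5 Uniqueness for the quasi-variational inequality

### 5.1 Multiplier estimates

Let $[\psi]^2=\iint|\psi(x)-\psi(y)|^2|x-y|^{-3}\,dx\,dy$ on $\mathbf R^2$. For a disc $B$, define the scale-invariant norm

$$\|v\|_{M(B)}=\|v\|_{L^\infty(B)}+\sup\{[v\psi]:\psi\in C_c^\infty(B),\ [\psi]\le1\}.$$

We need the following elementary facts; see [14] for the general theory. Let $B$ have radius $r$.

(M1) The norm is submultiplicative, and $\|F(v)\|_{M(B)}\le C\big(\sup|F|+\operatorname{Lip}(F)\|v\|_{M(B)}\big)$.

(M2) $\|v\|_{M(B)}\le C\big(\sup_B|v|+r^{2/3}|v|_{C^{2/3}(B)}\big)$.

(M3) $\|v\|_{M(B)}\le C\sup_{x\in B}\|v\|_{M(B_{r/2}(x))}$.

(M4) $\|v\psi\|_{H^{1/2}(\mathbf R^2)}\le C\big(\|v\|_\infty+\|\nabla v\|_{L^{2,\infty}}\big)\|\psi\|_{H^{1/2}(\mathbf R^2)}$.

Indeed, up to an error $\|v\|_{L^\infty(B)}|\psi(x)-\psi(y)|$, the modulus of the increment of $v\psi$ is $|v(x)-v(y)|\min(|\psi(x)|,|\psi(y)|)$. Together with $\int\psi^2\le Cr[\psi]^2$, this gives (M1) and (M2). A partition of unity gives (M3). For (M4), multiplication by $v$ is bounded on $L^4$. It is bounded on $W^{1,4/3}$ by the embedding $W^{1,4/3}\subset L^{4,4/3}$ and Hölder's inequality in Lorentz spaces. Finally, $[L^4,W^{1,4/3}]_{1/2}=H^{1/2}$.

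**Lemma 5.1.** *Let $A$ be a Fourier multiplier whose symbol is homogeneous of degree one and smooth away from zero. Let $v\in H^{1/2}\cap L^\infty(\mathbf R^2)$ and $\psi\in C_c^\infty(B)$, and let $\phi\in H^{1/2}$ have compact support in $B$. Then*

$$|\langle Av,\phi\psi\rangle|\le C\big(\|v\|_{M(B)}+\|v\|_\infty\big)[\phi][\psi]. \tag{5.1}$$

*If $A=\Lambda$ or $A=\mathcal A$, then*

$$c[\psi v]^2\le\langle Av,\psi^2v\rangle+C\|v\|_\infty^2[\psi]^2. \tag{5.2}$$

*Proof.* Arguing by components and by density, we may take $\phi$ scalar and smooth. The double commutator of $A$ with the multiplications by $\phi$ and $\psi$ has an integrable kernel, bounded by

$$C|x-y|^{-3}|\phi(x)-\phi(y)|\,|\psi(x)-\psi(y)|.$$

It therefore maps $L^\infty$ into $L^1$ with norm at most $C[\phi][\psi]$. Applying it to $v$ and integrating, we get

$$\langle Av,\phi\psi\rangle=\langle A(\phi v),\psi\rangle+\langle A(\psi v),\phi\rangle+O(\|v\|_\infty[\phi][\psi]),$$

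which proves (5.1). For (5.2), take $\phi=\psi$ and pair with $v$. Since $A$ is symmetric, the result is $2\langle Av,\psi^2v\rangle-2\langle A(\psi v),\psi v\rangle$. □

**Proposition 5.1.** *Under the hypotheses of Proposition 4.2, suppose that $b_0>0$ and that $\eta$ is below a constant depending only on $\ell_0$ and $D$. Then, for all sufficiently small $\varepsilon$ in the sequence,*

$$\|\mathcal F\xi\|_{M(B_{\rho/4}(z))}\le C\eta. \tag{5.3}$$

*Proof.* On $B_\rho(z)$, (3.5) and (4.12) give $|p-b_0|\le C\eta\le b_0/2$ and $|q|\le C\mathcal F$. There $p,q\in C^{2/3}$ and $\xi\in C^{1,2/3}$. Let $B=B_r(x)$ be any disc with $4B\subset B_\rho(z)$, and put $X=\|\nabla s\|_{M(B)}$. This number is finite by (M2). We rescale so that $B$ is the unit disc, which leaves the values of $\nabla s$, $p$, $q$ and $\xi$ unchanged.

*Localization.* Take $\theta\in C_c^\infty(3B)$ with $\theta=1$ on $2B$. Let $v_1,v_2$ be the columns of the matrix $v=\text{p.v.}\,H*(\theta q)$. Then

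$$\mathcal Av_j=\partial_j(\theta q),\qquad\Lambda(\theta q)=-\sum_j\Lambda^{-1}\mathcal A\,\partial_jv_j. \tag{5.4}$$

By (4.2), $v=\theta(\nabla s-S)+Y$, where $S=S(x,r)$ and

$$Y(x')=\int\big[(\theta(y)-\theta(x'))H(x'-y)+\theta(x')\chi(|y|)H(-y)\big]q(y)\,dy-\theta(x')\big(\nabla k(x')-\nabla k(0)\big).$$

For $|y|<4$, the kernel is $O(|x'-y|^{-1})$, its $x'$-gradient is $O(|x'-y|^{-2})$, and $|q|\le C\mathcal F$. For $|y|>4$, the kernel and its $x'$-gradient are $O(|y|^{-3})$, and (4.7) applies. Hence $\|Y\|_{C^{2/3}(\mathbf R^2)}\le C\vartheta$. With (4.12) and (M2), we get

$$\|v\|_\infty+\|v-\nabla s\|_{M(B)}\le C\eta. \tag{5.5}$$

*The tractions in terms of $X$.* Let $\psi\in C_c^\infty(B)$ and $[\psi]\le1$. Apply (5.2) to $\Lambda$ and $\theta q$. Then use the second equation in (5.4), and (5.1) with $\phi=\psi q$. This gives

$$c[\psi q]^2\le C(X+\eta)[\psi q]+C\mathcal F^2.$$

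Since $p=b+\beta\operatorname{div}s$ and $\mathcal F\xi=-q/p$, it follows from this and (M1) that

$$\|q\|_{M(B)}+\|p-b_0\|_{M(B)}\le C(X+\eta),\qquad\|\mathcal F\xi\|_{M(B)}\le C(1+X)(X+\eta). \tag{5.6}$$

*The estimate for $X$.* The field $\xi$ is the gradient of a convex function, evaluated at $s$. Therefore $\partial_j\xi\cdot\partial_js\ge0$. Using (5.1) for the function $\theta(p-b_0)$, and then (5.6), we obtain

$$\langle\partial_jq,\psi^2\partial_js\rangle\le-\langle\partial_jp,\psi^2\mathcal F\xi\cdot\partial_js\rangle\le CX(1+X)(X+\eta)^2.$$

Similarly, by (5.1), (5.5) and (5.6),

$$|\langle\partial_jq,\psi^2(v_j-\partial_js)\rangle|\le C\eta(X+\eta).$$

Now apply (5.2) to $\mathcal A$ and $v_j$, use the first equation in (5.4), and take the supremum over $\psi$. In view of (5.5),

$$X^2\le C\eta(X+\eta)+CX(1+X)(X+\eta)^2.$$

Hence there are constants $c_*,C_*>0$, independent of $B$, $\eta$ and $\varepsilon$, such that

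$$X\le c_*\quad\Longrightarrow\quad X\le C_*\eta. \tag{5.7}$$

*Induction on the radius.* Return to the original variables. Let $X(r)$ be the supremum of $X$ over the discs $B$ of radius $r$ with $4B\subset B_\rho(z)$. By (M3), $X(r)\le C_1X(r/2)$.

For fixed $\varepsilon$, Proposition 4.2 and (M2) give $X(r)\le C_*\eta$ for all sufficiently small $r$, after enlarging $C_*$ independently of $\varepsilon$. Suppose that $C_1C_*\eta\le c_*$. If $X(r/2)\le C_*\eta$, then $X(r)\le c_*$, and (5.7) gives $X(r)\le C_*\eta$. By induction, $X(\rho/4)\le C_*\eta$. Now (5.3) follows from (5.6). □

### 5.2 Proof of Theorem 2.1

Let $(u,p)$ be the limit solution. The zeros of $s_0$ on the rim are of type (a), hence isolated. We can therefore choose $\chi_0\in C_c^\infty(\Sigma)$, equal to one near $\overline\Gamma_C$, whose support contains no zero of $s_0$ outside $\overline\Gamma_C$.

Let $\delta>0$. We claim that, for small $\mathcal F$ and $\|\ell-\ell_0\|_{\mathcal L}$, there is a tangential field $\xi$ such that

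$$|\xi|\le1,\qquad\xi\cdot s=|s|,\qquad q=-\mathcal Fp\,\xi\qquad\text{a.e. on }\Gamma_C, \tag{5.8}$$

and $\mathcal F\chi_0\xi$ is a multiplier of $H^{1/2}(\partial\Omega)$ of norm at most $\delta$.

We take $\xi$ to be the limit of the fields (3.6). They converge to $s/|s|$ wherever $s\ne0$. On a disc where (5.3) holds they are bounded in $H^{1/2}_{\rm loc}$, so a subsequence converges almost everywhere. By Fatou's lemma, the limit satisfies (5.3). We shall see that finitely many such discs contain all but finitely many zeros of $s$ in the support of $\chi_0$. Then (5.8) follows from (3.6).

*Zeros of type (c).* These form a compact set $Z$, since the other zeros are isolated. Cover $Z$ by finitely many discs $\frac12D$ as in Section 4, and take $\eta=r_0^{2/3}$. Then $\vartheta/\eta=r_0^{1/12}$ is small. By (4.1) and the uniform convergence of $s$ to $s_0$, condition (4.11) holds at each $z=x_0\in Z$ with $\rho=r_0$. So (5.3) holds there.

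Choose finitely many discs $B_{r_0/4}(z_i)$, $z_i\in Z$, with overlap bounded independently of $r_0$, and smooth cutoffs $\theta_i$ supported in them. We require that $0\le\theta_i\le1$, that $|\nabla\theta_i|\le C/r_0$, and that $\Theta=\sum\theta_i$ equals one near $Z$. Then

$$\|\mathcal F\Theta\xi\psi\|_{1/2}^2\le C\sum_i\|\mathcal F\xi\theta_i\psi\|_{1/2}^2\le C\eta^2\sum_i\|\theta_i\psi\|_{1/2}^2\le C\frac{\eta^2}{r_0}\|\psi\|_{1/2}^2.$$

Since $\eta^2/r_0=r_0^{1/3}$, we can fix $r_0$ so that $\mathcal F\Theta\xi$ has multiplier norm at most $\delta/3$. This also fixes $\Theta$.

*Zeros of types (a) and (b).* The support of $\chi_0-\Theta$ contains finitely many zeros of $s_0$, all of these types. We treat them with new values of $\eta$ and $r_0$.

Near a zero of type (a) we have $p=q=0$, so $s$ is close to $s_0$ in $C^1$ there. By the inverse function theorem, (4.10) holds with $\rho=0$.

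At a zero of type (b) we use Proposition 4.1. If $\rho>0$, then Proposition 5.1 applies as well. In this case, take a rescaled copy of a fixed cutoff, supported in $B_{\rho/4}(z)$ and equal to one on $B_{\rho/8}(z)$. By (M4), its multiplier norm is bounded independently of $\rho$. Let $\Theta'$ be the sum of these cutoffs. By (5.3), $\mathcal F(\chi_0-\Theta)\Theta'\xi$ has multiplier norm at most $C\eta$, where $C$ may depend on $\Theta$. We fix $\eta$ so that $C\eta\le\delta/3$, and then we fix $r_0$.

*The remaining part.* Put $\xi'=(\chi_0-\Theta)(1-\Theta')\xi$. Outside the discs of radius $r_0/2$ about the zeros just considered, $|s|$ has a positive lower bound on the support of $\chi_0-\Theta$. There $\nabla\xi'$ is bounded in $L^8$ by Lemma 3.1.

Near each of these zeros, (4.10) and $|\nabla\xi|\le|\nabla s|/|s|$ give

$$\int_{B_r(z)\setminus B_{r/2}(z)}|\nabla\xi'|^8\le C'r^{-6}\qquad(0<r\le r_0),$$

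with $C'$ independent of $\mathcal F$ and $\ell$. Given $\lambda>0$, apply Chebyshev's inequality on the dyadic annuli with $r\ge1/\lambda$, and bound the remaining disc by its area. The set where $|\nabla\xi'|>\lambda$ then has measure at most $C''\lambda^{-2}$. A point is removable for the distributional gradient of a bounded function, so $\nabla\xi'$ is bounded in $L^{2,\infty}$. By (M4), $\mathcal F\xi'$ has multiplier norm at most $\delta/3$ for small $\mathcal F$. This proves the claim.

*Conclusion.* We follow the argument of [16]. Let $(u',p')$ solve the Tresca problem for $\bar p\in\mathcal P$, and let $g'$ be its gap. Test (2.2) for $u'$ with $v=u$, test (3.1) with $u'-u$, and add. By (2.3),

$$\langle p'-p,u'_n-u_n\rangle=\langle p',g\rangle+\langle p,g'\rangle\ge0.$$

By (5.8), $|u_t|-|u'_t|\le-\xi\cdot(u'-u)_t$ on $\Gamma_C$. Hence

$$\|u'-u\|^2\le-\mathcal F\langle\bar p-p,\chi_0\xi\cdot(u'-u)_t\rangle\le C\delta\,\|\bar p-p\|_{-1/2}\|u'-u\|.$$

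Also, $\|p'-p\|_{-1/2}\le C\|u'-u\|$ by (2.4). These two constants depend only on the body, so a small $\delta$ gives (2.5).

Any other solution $(u',p')$ of the Coulomb problem solves the Tresca problem with $\bar p=p'$. Since $\kappa<1$, (2.5) gives $p'=p$ and $u'=u$. □

## 6 Subspace correction algorithm for the contact problem

Let $O_1,\dots,O_m$ be open sets covering $\overline\Omega$, and let $\theta_i\in C_c^\infty(O_i)$ be a nonnegative partition of unity on $\overline\Omega$. Put

$$V_i=\{v\in V:v=0\text{ in }\Omega\setminus O_i\}.$$

For given $\bar p\in\mathcal P$, a *sweep* starts from $v\in K$, computes in parallel the minimizers $v_i$ of $J_{\bar p}$ over $K\cap(v+V_i)$, and replaces $v$ by $\frac1m\sum v_i$. This is one step of Algorithm 3.1 in [2]. We take the next pressure from the local problems, which keeps it nonnegative.

**Algorithm 6.1.** *Choose any $(u^0,p^0)\in K\times\mathcal P$. Given $(u^j,p^j)$, perform $j+1$ sweeps for $J_{p^j}$, starting from $u^j$, and call the result $u^{j+1}$. With the local minimizers $v_1,\dots,v_m$ of the last sweep, define*

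$$\langle p^{j+1},\phi\rangle=\sum_{i=1}^m\big[\ell(\theta_i\mathcal E\phi)-a(v_i,\theta_i\mathcal E\phi)\big]. \tag{6.1}$$

**Theorem 6.1.** *Let $\mathcal F$ and $\ell$ be as in Theorem 2.1 with $\kappa=\frac12$. Then Algorithm 6.1 is well defined, and*

$$\|u^j-u\|+\|p^j-p\|_{-1/2}\le C\lambda^j. \tag{6.2}$$

*The constant $\lambda<1$ depends only on the body and the decomposition, while $C$ depends also on the data and the initial pair. In particular, $O(|\ln\tau|^2)$ sweeps give accuracy $\tau$.*

*Proof.* If $\phi\ge0$ on $\Gamma_C$, then $v_i-\theta_i\mathcal E\phi$ is admissible in the local problem and has the same slip on $\Gamma_C$ as $v_i$. Thus each term in (6.1) is nonnegative, and $p^{j+1}\in\mathcal P$.

For $v,v'\in K$, the functions $\theta_i(v'-v)\in V_i$ have sum $v'-v$, satisfy $v+\theta_i(v'-v)\in K$, and obey $\sum_i\|\theta_i(v'-v)\|\le C_0\|v'-v\|$. For $\varphi(v)=\mathcal F\langle p^j,|v_t|\rangle$, pointwise convexity gives

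$$\sum_{i=1}^m\varphi\big(v+\theta_i(v'-v)\big)\le(m-1)\varphi(v)+\varphi(v').$$

Under these hypotheses, Theorem 3.1 of [2] states that a sweep multiplies $J_{p^j}(v)-\min_KJ_{p^j}$ by at most a constant $\lambda_0^2<1$, which depends only on $m$ and $C_0$.

Let $e_j$ be the left side of (6.2), and let $(u',p')$ solve the Tresca problem for $p^j$. We have $J_{p^j}(u^j)-J_{p^j}(u')\le C(1+e_j)^2$. Local minimization does not increase the energy, so the minimizers of the last sweep satisfy

$$\tfrac12\|v_i-u'\|^2\le J_{p^j}(v_i)-J_{p^j}(u')\le C\lambda_0^{2j}(1+e_j)^2.$$

Comparing (6.1) with (2.4), we get

$$\|u^{j+1}-u'\|+\|p^{j+1}-p'\|_{-1/2}\le C\lambda_0^j(1+e_j).$$

With (2.5), this yields $e_{j+1}\le\frac12e_j+C\lambda_0^j(1+e_j)$. Since $\sum\lambda_0^j<\infty$, the sequence $e_j$ is bounded. Then (6.2) follows for any $\lambda$ with $\max(\frac12,\lambda_0)<\lambda<1$. □

**Remark 6.1.** If all zeros are of types (a) and (b), the proof also locates the stick zone. It is contained in finitely many discs of radius $e^{-c/\mathcal F}$. Near a zero of type (b) with $p_0<\beta\operatorname{div}s_0$, it is a single point.

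**Remark 6.2.** The bound $\mathcal F_0$ depends on the load and is not explicit. We make no assertion about uniqueness for all loads at a fixed friction coefficient. The results concern the continuous problem, and we do not prove that its finite element approximations have unique solutions uniformly in the mesh size.
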